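\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\Tg}{T_{\mathrm{gap}}}
\DeclareMathOperator{\car}{car}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title{The Optimal Settling-Time Exponent of Continuous Piecewise Affine
Task Allocation Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much memory can speed up the allocation of $m$ tasks
to $n\ge2$ self-interested agents. With a fixed step size, the projected
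gradient dynamics of Mandal, Khajenejad and Mart\'{\i}nez needs order
$1/\delta$ steps to resolve a reward difference $\delta$. We consider all
time-invariant, continuous dynamics on a polytope in $\R^d$ that are
piecewise affine in state and rewards, and whose rest points yield Nash
equilibria of their weight game. We measure the time, from the worst initial
state, to settle every weight whose reward margin has size at least $\delta$.
Such dynamics exist if and only if $d\ge p:=m(n-1)$, and the best possible
order of this time is exactly $\delta^{-1/\lfloor d/p\rfloor}$. The lower
bound is topological, and saturated chains of integrators attain it. If only
instances with a gap of $\delta$ in every task are counted, we prove a lower
bound of order $\delta^{-1/(d-p+1)}$, which matches our construction when
$p=1$ or $d=p$. With two more variables per agent and task, the construction
runs on a path graph and handles converging reward estimates.
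\end{abstract}

\section{Introduction}\label{sec:intro}

A group of agents that learns its rewards online must be able to revise its
task assignment. When the estimates change, the state reached so far becomes
the initial state of a new problem, so guarantees should hold from every
initial state. Revision is hardest when two agents are almost equally suited
to a task. A discontinuous rule can pick the better one at once, but it also
reassigns the task after an arbitrarily small disturbance. A gradient rule
with fixed gains reacts continuously, and has to accumulate a small reward
difference over many steps. We ask how many steps are unavoidable for
piecewise affine rules, and how the answer depends on the number of variables
that the agents store.

\paragraph{Literature review}
Mandal, Khajenejad and Mart\'{\i}nez~\cite{MKM} model task allocation as a
weight game and solve it by a projected gradient dynamics called PBRAG. If
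each task has a best agent that leads by at least $\delta$, and all step
sizes are at least $\gamma$, then PBRAG reaches the Nash equilibrium (NE)
from any initial weights within $2\lceil(\gamma\delta)^{-1}\rceil$
steps~\cite[Thm.~5.3]{MKM}. Two steps suffice if $\gamma>1/\delta$, but this
choice depends on the unknown gap. One of their distributed versions uses
step sizes that grow without bound.

Higher-order dynamics offer another route. Laraki and
Mertikopoulos~\cite{LM} integrate payoffs $k$ times, so that a payoff
difference $\delta$ produces a score difference of order $\delta t^k$. Our
construction uses this idea. Their scores are unbounded, so the time to
reverse a decision is not bounded uniformly over initial states. Second-order
learning is also studied in~\cite{FM,LGMB}, and general auxiliary states
in~\cite{TS}. Nested saturations are a classical tool for integrator
chains~\cite{Teel}.

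Negative results for game dynamics~\cite{HM,MPPS}, including a recent one
that allows finite memory~\cite{SFJP}, concern whether convergence or
stability is possible. So do the globally convergent continuous updates
of~\cite{Wang}. In the weight game convergence is easy, and the issue is its
speed. Lynch, Musco and Parter~\cite{LMP} trade auxiliary neurons for time in
winner-take-all networks, but their networks are stochastic and break ties
among binary inputs. We know of no earlier lower bound that relates the
reward gap to the state dimension. Our proof starts from the classical fact
that suitable sets of fixed points survive perturbation~\cite{Browder,KM},
and it uses standard general-position arguments.

\paragraph{Contributions}
We consider time-invariant, continuous, piecewise affine dynamics on a
polytope in $\R^d$ whose rest points yield NE. Let $p=m(n-1)$ and
$k=\lfloor d/p\rfloor$. First, we prove that $d\ge p$, and that from some
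initial state an agent that trails by at least $\delta$ keeps a weight above
$1/2$ for $\Omega(\delta^{-1/k})$ steps. The dynamics may be centralized, may
couple the tasks, and may have any finite number of pieces and any fixed
gains. Second, we construct a dynamics that settles in $O(\delta^{-1/k})$
steps from every initial state. Unlike PBRAG, it uses a fixed ordering of the
agents. Thus the order $1/\delta$ can be beaten exactly when $d\ge2p$, and no
dynamics in the class achieves $O(\log(1/\delta))$. The last conclusion also
holds for the narrower family of instances in~\cite[Thm.~5.3]{MKM}, although
there we determine the exponent only when $p=1$ or $d=p$. Finally, we adapt
the construction to converging rewards and to communication on a path.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and collects the facts about polytopes that we
use.

\subsection{Notations}
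We write $[a]_0^1:=\max\{0,\min\{a,1\}\}$. The norm $\|\cdot\|$ is the
largest absolute value of an entry, and $\mathbf 0$, $\mathbf 1$ are the
vectors of zeros and ones. Polytopes are convex and compact, and $\Pi_X$ is
the Euclidean projection onto a polytope $X$. For a convex set $S$, $\ri S$
is its relative interior and $\lin S$ is the span of $\{y-y':y,y'\in S\}$,
with $\lin\varnothing:=\{0\}$.

\subsection{Piecewise affine maps}
A map on a polytope is \emph{piecewise affine} (PWA) if it is continuous, and
affine on each of finitely many polytopes that cover its domain. Compositions
of affine maps, minima, maxima and projections onto polytopes are
PWA~\cite{Scholtes}. The domain of a PWA map has arbitrarily fine finite
triangulations such that the map is affine on every simplex~\cite{RS}.

In a triangulation, the \emph{carrier} $\car y$ of a point $y$ is the unique
simplex whose relative interior contains $y$. For a simplex $\sigma$, let
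$\phi_\sigma$ be the product of the barycentric coordinate functions of its
vertices. This function is Lipschitz, takes values in $[0,1]$, and satisfies
\begin{equation}\label{eq:bump}
\phi_\sigma(y)>0\iff \sigma\subseteq\car y .
\end{equation}

\section{Problem Formulation}\label{sec:problem}

There are agents $i\in\{1,\dots,n\}$ and tasks $q\in\{1,\dots,m\}$, with
$n\ge2$ and $m\ge1$. Throughout,
\[
p:=m(n-1).
\]
Agent $i$ has reward $f_i(q)$ for task $q$, and the reward matrix $f$ lies in
$\Rew:=[1,2]^{n\times m}$. The \emph{margin} of $i$ for $q$ is
\[
\mu_i^q:=f_i(q)-\max_{j\ne i}f_j(q),
\]
and $i$ is \emph{dominating} for $q$ if $\mu_i^q\ge0$. In the weight game
of~\cite{MKM}, agent $i$ chooses weights $w_i^q\in[0,1]$ to maximize
\[
\sum_q w_i^q\Big(f_i(q)-\max_{j\ne i}f_j(q)w_j^q\Big).
\]
By~\cite[Lem.~4.2]{MKM}, a weight matrix $W$ belongs to the set $\NE(f)$ of
NE if and only if, for every task, some dominating agent has weight $1$ and
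all non-dominating agents have weight $0$. We allow all agents to tie on a
task. Since rewards are positive, the proof of that lemma covers this case.

\begin{define}[Admissible dynamics]\label{def:adm}
An \emph{admissible dynamics of dimension $d$} is a system
\[
x(t+1)=F(x(t),f),\qquad W(t)=h(x(t),f),
\]
on a nonempty polytope $X\subseteq\R^d$, such that
\begin{enumerate}
\item $F:X\times\Rew\to X$ is PWA;
\item $h:X\times\Rew\to[0,1]^{n\times m}$ is continuous;
\item $F(x,f)=x$ implies $h(x,f)\in\NE(f)$.
\end{enumerate}
\end{define}

The state $x$ collects the variables of all agents. No communication pattern
is imposed, so a lower bound for this class holds on every fixed network.

\begin{define}[Settling times]\label{def:time}
Let $\delta\in(0,1]$. A matrix $W$ is \emph{$\delta$-settled} for $f$ if
$w_i^q=1$ whenever $\mu_i^q\ge\delta$, and $w_i^q=0$ whenever
$\mu_i^q\le-\delta$. The \emph{settling time} $T(\delta)$ is the least
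$\tau\in\{0,1,\dots,\infty\}$ such that $W(t)$ is $\delta$-settled for all
$t\ge\tau$, all $x(0)\in X$ and all $f\in\Rew$. The time $\Tg(\delta)$ is
defined in the same way, using only those $f$ for which every task has an
agent with margin at least $\delta$.
\end{define}

After $T(\delta)$ steps, only agents within $\delta$ of the best reward hold
any weight on a task. The time $\Tg(\delta)\le T(\delta)$ is the one bounded
in~\cite[Thm.~5.3]{MKM}. The dynamics considered there, PBRAG, is
\[
w_i^q(t+1)=\Big[w_i^q(t)+\gamma_i^q\big(f_i(q)-\max_{j\ne i}
f_j(q)w_j^q(t)\big)\Big]_0^1 .
\]
If all step sizes are at most $\gamma$, an agent with margin $-\delta$ loses
at most $\gamma\delta$ of its weight per step. Hence PBRAG has
$\Tg(\delta)\ge(\gamma\delta)^{-1}$. Its update multiplies rewards by
weights, but it becomes PWA when each agent scales its step by its own
reward.

\begin{lemma}[Normalized PBRAG is admissible]\label{lem:pbrag}
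Let $\gamma>0$ and $\gamma_i^q=\gamma/f_i(q)$. Then PBRAG is realized by an
admissible dynamics of dimension $nm$ with
$T(\delta)\le1+2\lceil4/(\gamma\delta)\rceil$.
\end{lemma}

\begin{proof}
Fix a task and omit it from the notation. In the variables $x_i=f_iw_i$, the
update is
\[
x_i^+=\min\Big\{f_i,\max\big\{0,\,x_i+\gamma(f_i-\max_{j\ne i}x_j)\big\}\Big\}.
\]
This is PWA for $x\in[0,2]^n$, and we take $w_i=[x_i/f_i]_0^1$. After one
step, $x_i\le f_i$ for all $i$. Let $\bar f:=\max_if_i$. At a rest point some
$x_i$ equals $\bar f$, since otherwise the variable of a dominating agent
would increase. All non-dominating agents then have $x_j=0$, so the output is
a NE.

From time $1$ on, $\bar x:=\max_ix_i$ is nondecreasing, because an agent
attaining it has a nonnegative increment. While $\bar x\le\bar f-\delta/2$, a
dominating agent has increment at least $\gamma\delta/2$. So
$\bar x>\bar f-\delta/2$ after $\lceil4/(\gamma\delta)\rceil$ further steps.
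From then on, an agent with margin at most $-\delta$ has increment at most
$-\gamma\delta/2$, and reaches $0$ within as many steps again. An agent with
margin at least $\delta$ always has increment at least $\gamma\delta$.
\end{proof}

The rest of the paper addresses three questions.

\begin{problem}\label{prob}
For given $n$, $m$ and $d$, find
\begin{enumerate}
\item a lower bound on the settling times of all admissible dynamics of
dimension $d$, as $\delta\to0$;
\item an admissible dynamics for which $T(\delta)$ has the optimal order;
\item a version of it that uses only neighbor communication and converging
reward estimates.
\end{enumerate}
\end{problem}

\section{On Ties and Slow Trajectories}\label{sec:lower}

We begin with the lower bound. An affine system has slow polynomial
trajectories along its Jordan chains for the eigenvalue $1$. A PWA system
might avoid them by switching to another piece, so we must find a chain that
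fits inside one piece. We show that a tie forces a $p$-dimensional set of
rest points. Each further level of the chain then costs $p$ more state
dimensions, until the chain reaches the reward coordinates.

Fix an admissible dynamics of dimension $d$. We may assume that $F$ takes
values in the interior of $X$ in $\R^d$. Indeed, we can extend $F$ and $h$ to
a larger box by $F(\Pi_Xx,f)$ and $h(\Pi_Xx,f)$. This keeps the dynamics
admissible and does not change the set of weight trajectories.

We restrict the rewards to the product of simplices
\[
Z:=\Big\{f\in\Rew:\sum_if_i(q)=n+1\text{ for all }q\Big\}.
\]
The space $H:=\lin Z$ consists of the matrices with zero column sums, and has
dimension $p$. The center $f^*$ of $Z$ is its only point at which all agents
tie on all tasks. Put $Y:=X\times Z$, and for $y=(x,f)\in Y$ put
\[
D(y):=(F(x,f)-x,\,0)\in E:=\R^d\times\{0\}.
\]
The dynamics is then $y(t+1)=y(t)+D(y(t))$. We identify $E$ with $\R^d$ when
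convenient.

Choose $\varepsilon\in(0,1/20]$ with the following two properties.
\begin{enumerate}
\item[(a)] $F(y)-e\in X$ for all $y\in Y$ and $\|e\|\le\varepsilon$.
\item[(b)] If $\|D(y)\|\le\varepsilon$, then for every $q$ we have
$\max_ih_i^q(y)>9/10$, and $h_j^q(y)<1/10$ for all $j$ with $f_j(q)=1$.
\end{enumerate}
To see that (b) can be met, note that in $Z$ an agent with $f_j(q)=1$ is not
dominating. So the points at which the conclusion of (b) fails form a compact
set on which $D$ does not vanish.

Next, approximate $h$ on $Y$ within $1/20$ by a polynomial map, and subtract
the mean of each column. This gives a Lipschitz map $g:Y\to H$ with
\begin{equation}\label{eq:g}
\big|(g_i^q-g_j^q)-(h_i^q-h_j^q)\big|\le1/10\quad\text{for all }i,j,q .
\end{equation}

\begin{lemma}[Undecided states survive perturbation]\label{lem:brouwer}
Let $e:Y\to E$ be continuous with $\|e(y)\|\le\varepsilon$ for all $y$, and
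let $\theta\in H$ with $\|\theta\|\le\varepsilon$. Then the system
\begin{equation}\label{eq:system}
D(y)=e(y),\qquad g(y)=\theta
\end{equation}
has a solution in $Y$. At every solution, all entries of $h(y)$ exceed
$7/10$.
\end{lemma}

\begin{proof}
By (a), the continuous map
\[
y=(x,f)\mapsto\big(F(y)-e(y),\ \Pi_Z(f+\theta-g(y))\big)
\]
sends $Y$ to itself, so it has a fixed point by Brouwer's theorem. Every
solution of~\eqref{eq:system} is a fixed point. It therefore suffices to show
that every fixed point $y=(x,f)$ solves~\eqref{eq:system} and has all weights
above $7/10$.

The first component gives $D(y)=e(y)$, so (b) applies. The second gives
$\langle\theta-g(y),f'-f\rangle\le0$ for all $f'\in Z$. Fix $q$. If
$f_i(q)>1$, we can move a little reward from $i$ to any other agent $j$ and
remain in $Z$. Hence
\begin{equation}\label{eq:vi}
f_i(q)>1\ \Longrightarrow\ g_i^q(y)-g_j^q(y)\le\theta_i^q-\theta_j^q
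\quad\text{for all }j .
\end{equation}
By (b), some $i$ has $h_i^q(y)>9/10$, and this $i$ has $f_i(q)>1$. Then
\eqref{eq:g} and~\eqref{eq:vi} give
\[
h_j^q(y)>9/10-1/10-2\varepsilon\ge7/10\quad\text{for all }j .
\]
By (b), it follows that $f_j(q)>1$ for all $j$. So~\eqref{eq:vi} applies to
all pairs, and column $q$ of $g(y)-\theta$ is constant. This column sums to
zero, so it vanishes.
\end{proof}

Fix a triangulation of $Y$ such that, on each simplex, $D$ is affine and each
entry of $h$ varies by at most $1/5$. Call a simplex \emph{undecided} if all
entries of $h$ exceed $1/2$ on it. By Lemma~\ref{lem:brouwer}, the carrier of
every solution of~\eqref{eq:system} is undecided.

\begin{define}[Slow sets of a simplex]\label{def:slow}
For a simplex $\sigma$, put $V_{-1}(\sigma):=\{0\}$ and, for $j\ge0$,
\begin{align*}
S_j(\sigma)&:=\{y\in\sigma:D(y)\in V_{j-1}(\sigma)\},\\
L_j(\sigma)&:=\lin S_j(\sigma),\qquad V_j(\sigma):=L_j(\sigma)\cap E,\\
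r_j(\sigma)&:=\dim L_j(\sigma)-\dim V_j(\sigma).
\end{align*}
\end{define}

Each $S_j(\sigma)$ is a polytope, and all of them are empty if $S_0(\sigma)$
is. The number $r_j(\sigma)\le p$ is the dimension of the projection of
$L_j(\sigma)$ onto the reward coordinates. Induction on $j$ shows that
$S_j(\sigma)$, $L_j(\sigma)$, $V_j(\sigma)$ and $r_j(\sigma)$ are
nondecreasing in $j$, and nondecreasing in $\sigma$ under inclusion. The set
$S_0(\sigma)$ consists of rest points, and a rest point with all weights
positive has $f=f^*$. Therefore
\begin{equation}\label{eq:r0}
r_0(\sigma)=0\quad\text{for every undecided }\sigma .
\end{equation}

\begin{lemma}[Slow sets give slow trajectories]\label{lem:slow}
Let $k\ge1$ and $y_j\in\ri S_j(\sigma)$ for $j=0,\dots,k$. There is $c_0>0$
such that, for every $\eta\in(0,1]$, the trajectory that starts at
\[
y^\eta:=\frac1\Lambda\sum_{j=0}^k\eta^jy_j,\qquad
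\Lambda:=\sum_{j=0}^k\eta^j,
\]
stays in $\sigma$ for $0\le t\le c_0/\eta$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ such that $y_j+v\in S_j(\sigma)$ for all $j\le k$ and all
$v\in L_j(\sigma)$ with $\|v\|\le\rho$. Let $K:=1+\max_Y\|D\|$ and
$c_0:=\rho/K$. Define $y_j(0):=y_j$, $y_k(t):=y_k$, and
\[
y_j(t+1):=y_j(t)+\eta D(y_{j+1}(t)),\qquad 0\le j<k .
\]
We claim that $y_j(t)\in S_j(\sigma)$ for all $j$ and all $t\le c_0/\eta$. If
this holds at all times before $t$, then $y_j(t)-y_j$ is a sum of $t$ vectors
in $V_j(\sigma)$, each of norm at most $\eta K$. Since $t\eta K\le\rho$, the
claim holds at time $t$.

For these times, $y(t):=\Lambda^{-1}\sum_j\eta^jy_j(t)$ lies in $\sigma$ by
convexity. Since $D$ is affine on $\sigma$ and $D(y_0(t))=0$,
\[
D(y(t))=\frac1\Lambda\sum_{j=1}^k\eta^jD(y_j(t))=y(t+1)-y(t).
\]
Thus $y(t)$ is the trajectory that starts at $y^\eta$.
\end{proof}

Such a trajectory yields a lower bound only if its rewards are not all tied,
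which requires $r_k(\sigma)>0$. The next lemma shows that keeping $r_k$ small
costs state dimensions.

\begin{lemma}[Dimension count]\label{lem:count}
Let $k\ge0$ and $0\le r<p$ be integers. If $r_k(\sigma)\le r$ for every
undecided simplex $\sigma$, then
\[
d\ge p+k(p-r).
\]
\end{lemma}

\begin{proof}
Consider the nested vector spaces
\[
P_j:=H\times\prod_\sigma V_{j-1}(\sigma),\qquad
P_0\subseteq P_1\subseteq\dots\subseteq P_k,
\]
where the product runs over all simplices. For $\pi=(\theta,(v_\sigma))$, let
$\Sigma(\pi)$ be the solution set of~\eqref{eq:system} with
$e(y)=\sum_\sigma\phi_\sigma(y)v_\sigma$. Call $\pi$ \emph{small} if
$\|\theta\|<\varepsilon$ and $\sum_\sigma\|v_\sigma\|<\varepsilon$. For small
$\pi$, the set $\Sigma(\pi)$ is nonempty and its points have undecided
carriers.

\emph{Step (i): For almost every $\pi\in P_j$, the carrier $\sigma$ of each
$y\in\Sigma(\pi)$ satisfies}
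\begin{equation}\label{eq:generic}
\dim L_j(\sigma)\ge\dim V_{j-1}(\sigma)+p .
\end{equation}
Fix a simplex $\sigma$ that violates~\eqref{eq:generic}, and suppose that
$y\in\Sigma(\pi)\cap\ri\sigma$. By~\eqref{eq:bump} and monotonicity in
$\sigma$,
\[
D(y)=\sum_{\sigma'\subseteq\sigma}\phi_{\sigma'}(y)v_{\sigma'}
\in V_{j-1}(\sigma),
\]
so $y\in S_j(\sigma)$. Moreover, $(\theta,v_\sigma)=\Psi(y)$, where
\[
\Psi(y):=\bigg(g(y),\
\frac{D(y)-\sum_{\sigma'\subsetneq\sigma}\phi_{\sigma'}(y)v_{\sigma'}}
{\phi_\sigma(y)}\bigg).
\]
Hold all $v_{\sigma'}$ with $\sigma'\ne\sigma$ fixed. Then $\Psi$ is a
locally Lipschitz map from $S_j(\sigma)\cap\ri\sigma$ to
$H\times V_{j-1}(\sigma)$. Its domain lies in an affine space of smaller
dimension than its target, so its image has measure zero. The set of
$\pi\in P_j$ for which $\Sigma(\pi)$ meets $\ri\sigma$ is a countable union
of compact sets, hence measurable. By Fubini's theorem it has measure zero.
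There are finitely many simplices, which proves the step.

\emph{Step (ii): For $j=0,\dots,k$ there is a small $\pi_j\in P_j$ with
$\Sigma(\pi_j)\subseteq O_j$, where}
\[
O_j:=\{y\in Y:\dim V_j(\car y)\ge p+j(p-r)\}.
\]
Each $O_j$ is open in $Y$. Indeed, if $y\in O_j$ has carrier $\sigma$, then
$\{\phi_\sigma>0\}\subseteq O_j$ by~\eqref{eq:bump} and monotonicity.

For $j=0$, take a small $\pi_0$ for which Step~(i) holds, and
use~\eqref{eq:r0}. Now suppose that $\pi_{j-1}$ has been found. Its system
has no solution in the compact set $Y\setminus O_{j-1}$. Hence every
$\pi\in P_j$ close enough to $\pi_{j-1}$ is small and has
$\Sigma(\pi)\subseteq O_{j-1}$. Among these, choose $\pi_j$ for which
Step~(i) holds. Let $y\in\Sigma(\pi_j)$ have carrier $\sigma$. Then $\sigma$
is undecided, so $r_j(\sigma)\le r_k(\sigma)\le r$, and
\begin{align*}
\dim V_j(\sigma)&\ge\dim L_j(\sigma)-r\\
&\ge\dim V_{j-1}(\sigma)+p-r\ \ge\ p+j(p-r).
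\end{align*}
This proves the step.

Finally, $\Sigma(\pi_k)$ is nonempty. So some subspace $V_k(\sigma)$ of $E$
has dimension at least $p+k(p-r)$, and $\dim E=d$.
\end{proof}

\begin{theorem}[Lower bound on the settling times]\label{th:lower}
Every admissible dynamics of dimension $d$ has $d\ge p$. Moreover, there are
$c,\delta_0>0$, depending on the dynamics, such that for all
$\delta\in(0,\delta_0]$,
\begin{enumerate}
\item $T(\delta)\ge c\,\delta^{-1/\lfloor d/p\rfloor}$;
\item $\Tg(\delta)\ge c\,\delta^{-1/(d-p+1)}$.
\end{enumerate}
Each bound is witnessed by a trajectory on which all weights stay above $1/2$
up to the stated time.
\end{theorem}

\begin{proof}
By~\eqref{eq:r0}, Lemma~\ref{lem:count} applies with $k=r=0$ and gives
$d\ge p$. For each of the two bounds we now choose an integer $k\ge1$, an
undecided simplex $\sigma$, and a point
$y_k=(x^{(k)},f^{(k)})\in\ri S_k(\sigma)$.

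\emph{Case (i):} Let $k=\lfloor d/p\rfloor$. Since $p+kp>d$,
Lemma~\ref{lem:count} with $r=0$ gives an undecided $\sigma$ with
$r_k(\sigma)\ge1$. Choose $y_k$ with $f^{(k)}\ne f^*$. Then at least one
difference $f^{(k)}_i(q)-f^{(k)}_l(q)$ is nonzero.

\emph{Case (ii):} Let $k=d-p+1$. Since $p+k>d$, Lemma~\ref{lem:count} with
$r=p-1$ gives an undecided $\sigma$ with $r_k(\sigma)=p$. The projection of
$\ri S_k(\sigma)$ to $Z$ has full dimension, so finitely many hyperplanes of
the affine hull of $Z$ do not cover it. Choose $y_k$ such that all
differences $f^{(k)}_i(q)-f^{(k)}_l(q)$ with $i\ne l$ are nonzero.

In both cases $S_0(\sigma)\ne\varnothing$, so we can pick
$y_j\in\ri S_j(\sigma)$ for $j<k$. Let $f^\eta$ be the reward part of the
point $y^\eta$ of Lemma~\ref{lem:slow}. Then
$\Lambda\,(f_i^\eta(q)-f_l^\eta(q))$ is a polynomial in $\eta$ of degree at
most $k$, in which $\eta^k$ has coefficient $f^{(k)}_i(q)-f^{(k)}_l(q)$. Also,
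$\Lambda\le k+1$. Near zero, a nonzero polynomial is dominated by its lowest
nonzero term. So there is $\beta>0$ such that, for all small $\eta>0$,
\[
f^{(k)}_i(q)\ne f^{(k)}_l(q)\ \Longrightarrow\
|f_i^\eta(q)-f_l^\eta(q)|\ge\beta\eta^k .
\]
For small $\delta$, take $\eta=(\delta/\beta)^{1/k}$. Under $f^\eta$, some
agent has margin at most $-\delta$ for some task. In Case~(ii), every task
also has an agent with margin at least $\delta$. By Lemma~\ref{lem:slow}, the
trajectory from $y^\eta$ stays in $\sigma$ for all
$t\le c_0\beta^{1/k}\delta^{-1/k}$. All its weights exceed $1/2$ at these
times, so it is not $\delta$-settled.
\end{proof}

\begin{remark}[On the scope of the lower bound]\label{rem:scope}
The slow instances need no exact ties: apply the theorem with $2\delta$, and
perturb the rewards using continuity over the finite horizon. The constant
$c$ must depend on the dynamics, as large $\gamma$ in Lemma~\ref{lem:pbrag}
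shows. The slow initial states may form a very small set, and we claim
nothing about typical ones.

Positive feedback does not evade the bound. For two agents and one task, the
rule $x^+=\max\{-1,\min\{2x+f_1-f_2,1\}\}$ reaches the correct endpoint from
$x=0$ in $O(\log(1/\delta))$ steps. However, the wrong endpoint is also a
rest point, so the rule cannot revise a decision. By
Theorem~\ref{th:lower}, any admissible repair has a worst-case time that
grows at least like a power of $1/\delta$.
\end{remark}

\section{Higher-Order Projected Ascent}\label{sec:upper}

We now attain the first bound of Theorem~\ref{th:lower}. The building block
decides the sign of a scalar input $u$. The \emph{comparator of order $k$}
has state $s\in[0,1]^k$, and updates its entries in the order $j=1,\dots,k$
by
\begin{equation}\label{eq:comp}
s_j(t+1)=\big[s_k(t)+u(t)+s_{j-1}(t+1)-s_{j-1}(t)\big]_0^1,
\end{equation}
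where $s_0\equiv0$. This map is PWA. When no saturation is active, it is a
chain of $k$ summations in the variables $s_j-s_{j-1}$. The saturations
discard accumulated momentum at the boundary, which makes the next bound
uniform over initial states.

\begin{lemma}[Settling of the comparator]\label{lem:comp}
Let $k,N\ge1$ be integers and $s(0)\in[0,1]^k$.
\begin{enumerate}
\item If $\tau\ge2^{k+1}N$ and $u(t)\ge N^{-k}$ for $0\le t<\tau$, then
$s(\tau)=\mathbf 1$. If instead $u(t)\le-N^{-k}$ at these times, then
$s(\tau)=\mathbf 0$.
\item If $u$ is constant, then $s(t)$ is eventually constant.
\end{enumerate}
\end{lemma}

\begin{proof}
The update is invariant under $(s,u)\mapsto(\mathbf 1-s,-u)$, so each
statement about positive inputs has a mirror image. Induction on $j$
in~\eqref{eq:comp} gives
\begin{equation}\label{eq:absorb}
s_k(t)=1,\ u(t)\ge0\ \Longrightarrow\ s(t+1)=\mathbf 1 .
\end{equation}
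For $k\ge2$, the vector $s':=(s_1,\dots,s_{k-1})$ is a comparator of order
$k-1$ with input
\[
u'(t):=u(t)+s_k(t)-s_{k-1}(t),
\]
and the last entry obeys
\begin{equation}\label{eq:last}
s_k(t+1)=[s_{k-1}(t+1)+u'(t)]_0^1 .
\end{equation}

To prove the first claim, put $\tau_1:=N$ and $\tau_k:=2\tau_{k-1}+2N+1$.
Then $\tau_k+2N+1=2^{k-1}(3N+1)$, so $\tau_k\le2^{k+1}N$.
By~\eqref{eq:absorb}, it suffices to prove the claim for $\tau=\tau_k$. We
use induction on $k$, and the case $k=1$ is immediate.

Let $k\ge2$ and $t_*:=\tau_k-1$. If $s_k(t)=1$ for some $t\le t_*$, we are
done by~\eqref{eq:absorb}. Suppose not. Then~\eqref{eq:last} gives
$s_k(t+1)\ge s_{k-1}(t+1)+u'(t)$ for $t<t_*$, and hence
\begin{equation}\label{eq:grow}
u'(t+1)\ge u'(t)+N^{-k},\qquad 0\le t<t_* .
\end{equation}
We must have $u'(\tau_{k-1})>-N^{1-k}$. Otherwise, \eqref{eq:grow} gives
$u'(t)\le-N^{1-k}$ for all $t\le\tau_{k-1}$. The mirrored induction
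hypothesis then gives $s'(\tau_{k-1})=\mathbf 0$, so that
$u'(\tau_{k-1})\ge u(\tau_{k-1})>0$, which is absurd.

By~\eqref{eq:grow}, it follows that $u'(t)\ge N^{1-k}$ for
$\tau_{k-1}+2N\le t\le t_*$. The induction hypothesis, applied from time
$\tau_{k-1}+2N$, gives $s'(t_*)=\mathbf 1$. Now~\eqref{eq:last} gives
$s_k(t_*)=1$, a contradiction.

The second claim follows from the first if $u\ne0$. For $u=0$ we use
induction on $k$, and the case $k=1$ is trivial. If $s_k$ ever equals $0$ or
$1$, apply~\eqref{eq:absorb} or its mirror image. Otherwise~\eqref{eq:last}
never saturates, so $u'$ is constant. Then $s'$ is eventually constant, and
so is $s_k=s_{k-1}+u'$.
\end{proof}

For each task $q$, every agent $i<n$ runs a comparator of order $k$ with
input
\begin{equation}\label{eq:input}
u_i^q:=f_i(q)-\max_{j>i}f_j(q).
\end{equation}
Let $b_i^q$ be the first entry of its state, and let $b_n^q:=1$. The weights
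are
\begin{equation}\label{eq:output}
w_i^q:=\Big[2\min\big\{b_i^q,\ 1-\max_{j<i}b_j^q\big\}\Big]_0^1,
\end{equation}
where an empty maximum is $0$. Thus a task goes to the first agent that beats
all later ones. We call this the \emph{comparator dynamics of order $k$}.

\begin{theorem}[Settling of the comparator dynamics]\label{th:upper}
The comparator dynamics of order $k$ is admissible, has dimension $kp$, and
satisfies
\[
T(\delta)\le2^{k+1}\big\lceil(n/\delta)^{1/k}\big\rceil
\quad\text{for all }\delta\in(0,1].
\]
For every $f\in\Rew$, each trajectory reaches a rest point in finitely many
steps.
\end{theorem}

\begin{proof}
The update is PWA on $[0,1]^{kp}\times\Rew$, and the output is continuous.
Fix a task and omit it from the notation. Let
$N=\lceil(n/\delta)^{1/k}\rceil$. By Lemma~\ref{lem:comp}, for
$t\ge2^{k+1}N$ and $j<n$,
\begin{equation}\label{eq:decided}
b_j(t)=1\ \text{ if }u_j\ge\frac\delta n,\qquad
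b_j(t)=0\ \text{ if }u_j\le-\frac\delta n .
\end{equation}

Suppose that $\mu_i\ge\delta$. Then $u_j\le-\delta$ for all $j<i$, and either
$i=n$ or $u_i\ge\delta$. Hence $w_i(t)=1$.

Suppose next that $w_i(t)>0$. Then $b_i(t)>0$, and $b_j(t)<1$ for all $j<i$.
Put $\bar f_j:=\max_{l\ge j}f_l$. By~\eqref{eq:decided},
\[
\bar f_j-\bar f_{j+1}=\max\{u_j,0\}<\delta/n\quad\text{for }j<i .
\]
Likewise $\bar f_i-f_i<\delta/n$, because it equals $\max\{-u_i,0\}$ if $i<n$
and $0$ if $i=n$. Summing gives $\bar f_1-f_i<\delta$, so $\mu_i>-\delta$.
Therefore $W(t)$ is $\delta$-settled.

At a rest point the weights are thus $\delta$-settled for every $\delta$, so
non-dominating agents have weight $0$. The first agent with $b_i\ge1/2$ has
weight $1$. Hence the output is a NE, and the dynamics is admissible. The
final claim is the second part of Lemma~\ref{lem:comp}.
\end{proof}

\begin{corollary}[Optimal exponent]\label{cor:main}
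Admissible dynamics of dimension $d$ exist if and only if $d\ge m(n-1)$. In
that case, the best possible order of $T(\delta)$ among them, as
$\delta\to0$, is
\[
\delta^{-1/k},\qquad k=\Big\lfloor\frac{d}{m(n-1)}\Big\rfloor .
\]
The same holds for $\Tg(\delta)$ if $p=1$ or $d=p$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:lower} and~\ref{th:upper}, padding the comparator
dynamics with $d-kp$ coordinates equal to zero. If $p=1$ or $d=p$, then
$d-p+1=k$.
\end{proof}

\begin{remark}[On the optimality of PBRAG]
For $d=nm$ and $n\ge3$ we have $k=1$. So, by Lemma~\ref{lem:pbrag},
normalized PBRAG has the optimal order of $T(\delta)$ among admissible
dynamics of its dimension. Extra variables do not improve this order until
the total reaches $2m(n-1)$. For $n=2$, the same $nm$ variables already allow
the order $\delta^{-1/2}$.
\end{remark}

\section{Distributed Allocation on a Path}\label{sec:dist}

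We turn to the third part of Problem~\ref{prob}. As in~\cite{MKM}, agent $i$
now observes only estimates $z_i^q(t)\to f_i(q)$. It communicates only with
agents $i-1$ and $i+1$. For each task it keeps two relay variables,
\begin{subequations}\label{eq:relay}
\begin{align}
M_i^q(t+1)&=\max\{z_i^q(t),M_{i+1}^q(t)\},\\
B_i^q(t+1)&=\max\{b_i^q(t),B_{i-1}^q(t)\},
\end{align}
\end{subequations}
with $M_n^q(t+1)=z_n^q(t)$ and $B_0^q\equiv0$. The input~\eqref{eq:input} is
replaced by $z_i^q(t)-M_{i+1}^q(t)$, and the maximum in~\eqref{eq:output} by
$B_{i-1}^q(t)$.

\begin{theorem}[Settling with converging rewards]\label{th:dist}
Let $\delta\in(0,1]$, and suppose that $|z_i^q(t)-f_i(q)|\le\delta/(4n)$ for
all $i$, $q$ and $t\ge t_0$. Then, from every initial state, the weights of
the dynamics with relays~\eqref{eq:relay} are $\delta$-settled for all
\[
t\ge t_0+2n+2^{k+1}\big\lceil(2n/\delta)^{1/k}\big\rceil .
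\]
If every task has an agent with margin at least $\delta$, then $W(t)$ is the
unique NE at these times.
\end{theorem}

\begin{proof}
Fix a task and omit it from the notation. For $t\ge n$,
unrolling~\eqref{eq:relay} gives
\begin{align*}
M_{i+1}(t)&=\max_{j>i}z_j(t-(j-i)),\\
B_{i-1}(t)&=\max_{j<i}b_j(t-(i-j)).
\end{align*}
So for $t\ge t_0+n$, each comparator input is within $\delta/(2n)$ of its
value in~\eqref{eq:input}. Let $N=\lceil(2n/\delta)^{1/k}\rceil$. By
Lemma~\ref{lem:comp}, \eqref{eq:decided} holds for $t\ge t_0+n+2^{k+1}N$.
After $n$ more steps, it also holds for the delayed values that enter
$B_{i-1}(t)$. The two implications that follow~\eqref{eq:decided} in the
proof of Theorem~\ref{th:upper} then apply with these delayed values, so
$W(t)$ is $\delta$-settled. Under the last hypothesis all margins have size
at least $\delta$, and the only $\delta$-settled matrix is the NE.
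\end{proof}

\begin{remark}[On the implementation]
No agent needs to know $\delta$ or $t_0$, and there are no periodic resets or
time-varying gains. Per task, each agent stores at most $k+2$ numbers and
sends at most two per step. The path determines the ordering of the agents.
The distributed algorithm of~\cite{MKM}, in contrast, needs no ordering and
is designed for any strongly connected graph.
\end{remark}

\section{A Numerical Example}\label{sec:example}

The following values come from a closed formula. Take two agents and one task.
Agent $2$ holds the task, so $s(0)=\mathbf 0$, and the rewards have just been
revised to $f_1-f_2=\delta\in(0,1)$.

Without saturation, $v_j:=s_j-s_{j-1}$ obeys $v_j(t+1)=v_j(t)+v_{j+1}(t+1)$
with $v_{k+1}\equiv\delta$. Hence
\[
s_1(t)=\delta\binom{t+k-1}{k},\qquad s_k(t)=s_1(t+1)-\delta,
\]
and $s_1\le\dots\le s_k$. Let $t^*$ be the least $t$ with
$\delta\binom{t+k-1}{k}\ge1$. No entry saturates before time $t^*-1$. At that
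time the actual state has $s_1<1$ and $s_k+\delta\ge1$. So the weights reach
the new NE exactly at time $t^*$.

For $\delta=10^{-6}$ this gives the following times.
\begin{center}
\begin{tabular}{|l||c|c|c|c|}\hline
order $k$ & 1 & 2 & 3 & 4\\ \hline
steps $t^*$ & $10^6$ & 1414 & 181 & 69\\ \hline
\end{tabular}
\end{center}
PBRAG with unit step size needs at least $10^6$ steps for the same handover.

\section{Conclusion and Future Work}\label{sec:conclusion}

We determined the optimal order of the worst-case settling time for
time-invariant, continuous PWA dynamics on a polytope whose rest points yield
NE of the weight game. With $d$ state variables it is $\delta^{-1/k}$, where
$k=\lfloor d/(m(n-1))\rfloor$. Ties force slow trajectories in every such
dynamics, and saturated integrator chains attain the resulting bound.

Two questions remain open. For $\Tg$ with $d>p>1$, our bounds leave the
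exponent between $1/(d-p+1)$ and $1/\lfloor d/p\rfloor$. Also, the lower
bound uses finitely many affine pieces, and we do not know whether it extends
to all Lipschitz updates.

\end{document}
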